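\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\G{\mathbf{G}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\m{\mathbf{m}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\bt{\mathbf{t}}
\def\one{\mathbf{1}}
\def\bDelta{\boldsymbol{\Delta}}
\def\nout{n_{\rm out}}
\def\pto{\xrightarrow{\ \mathrm{P}\ }}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the separation theorem for\\
distance-of-distances outlier statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An outlier in high-dimensional data can be recognized from its distances to, or
inner products with, the other observations. Lee and Jeon built two statistics
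on this principle and proved that, as the dimension grows, they separate
outliers from non-outliers by an explicit margin. We give a short,
self-contained proof with the same assumptions and constants. Both statistics
are continuous functions of the Gram matrix, whose scaled limit follows from a
variance bound. At that limit, the profiles compared by either statistic occupy
two opposite vertices of a cube, and their median is the vertex holding the
majority. The margin is the diagonal of the cube. This gives the individual
limits and the margin together, for both statistics.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the number of features $p$ is much larger than the sample size $n$, the
sample covariance matrix is singular, and outliers cannot be screened by the
usual Mahalanobis distance. Such data have a compensating regularity.
\cite{hall2005} showed that, for fixed $n$ and weakly dependent features, the
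scaled pairwise distances become deterministic as $p\to\infty$. \cite{ahn2007}
and \cite{jung2009} later derived this geometry from the limit of the
$n\times n$ Gram matrix.

Several methods exploit this regularity. \cite{terada2013} clustered
observations by comparing rows of the distance matrix or of the Gram matrix, and
\cite{sarkar2020} studied a related dissimilarity based on absolute differences.
\cite{lee2025} combined Terada's dissimilarities with a column-wise median to
obtain two outlyingness statistics, DOD and DOG. Their main result, Theorem~1,
gives the limit of each statistic at each observation, and their Theorem~2 gives
the limit of the gap between outliers and non-outliers.

Their proof is the only one we know. It starts from a lemma on differences of
distances and of inner products, adapted without proof from \cite{terada2013}
and resting on \cite{hall2005}. It then takes limits in probability at each
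layer of the definition: three cases for the dissimilarities, two for the
medians, and four for the summands of the statistic. The margin is treated in a
second proof with two union bounds.

We shorten the argument in three ways. First, we prove only one law of large
numbers, for the Gram matrix, and this replaces the imported lemma. Second, we
take the limit before computing the statistics, so that the nine stochastic
cases reduce to one exact identity about opposite vertices of a cube. Third, we
obtain the limit of the whole vector of statistics, so the margin needs no
further estimate. The only probabilistic tools are Chebyshev's inequality and
the continuous mapping theorem.

The concentration step is classical, and we prove it to keep the argument
complete. The passage from inner products to distances follows
\citet[Section~3]{jung2009}, and averaging the mixing coefficients is a standard
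device, used for instance by \cite{roy2022}. Evaluating a dissimilarity at the
limiting distances appears in \cite{terada2013} and
\citet[Lemma~3]{sarkar2020}, and the count behind the constant $\gamma$ below is
that of \cite{lee2025}. Our contribution is the reduction of both theorems to
the identity in Lemma~\ref{lem:cube}.

Section~\ref{sec:stat} defines the statistics and states the results, and
Section~\ref{sec:con} closes with a brief discussion. The proofs follow the
references, as supplementary material.

\section{Statistics and theoretical properties}\label{sec:stat}

\subsection{Statistics}

It is convenient to define both statistics through a single map. For a real
$n\times n$ matrix $\A$, let $\bDelta(\A)$ be the matrix with entries
\[
[\bDelta(\A)]_{i,j}=\sqrt{\sum_{k\neq i,j}([\A]_{i,k}-[\A]_{j,k})^2}.
\]
Let $T_i(\A)$ be the Euclidean distance from the $i$th row of $\bDelta(\A)$ to
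the vector of column medians of $\bDelta(\A)$, and put $T=(T_1,\dots,T_n)$. A
median moves by at most $\epsilon$ when each of its arguments does, so $T$ is a
composition of continuous maps. Thus
\begin{equation}\label{eq:T}
T\text{ is continuous},\qquad T(c\A)=c\,T(\A)\quad\text{for }c>0.
\end{equation}
Given observations $\x_i=(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, let
$[\D]_{i,j}=\|\x_i-\x_j\|$ and $[\G]_{i,j}=\langle\x_i,\x_j\rangle$. The
statistics $t_i^{\rm(D)}$ and $t_i^{\rm(G)}$ of \cite{lee2025} are the
coordinates of
\[
\bt^{\rm(D)}=T(\D)\qquad\text{and}\qquad\bt^{\rm(G)}=T(\G).
\]

\subsection{Theoretical properties}

The observations are independent, and $n$ is fixed. The non-outliers $\x_i$,
$i\in\mathcal I$, are copies of a random vector $\x^{\rm(I)}$ with mean
$\m_{\rm I}$. The outliers $\x_i$, $i\in\mathcal O$, are copies of
$\x^{\rm(O)}$ with mean $\m_{\rm O}$. As in the original proof,
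$\nout=|\mathcal O|<n/2$. We record the labels in $\z\in\{0,1\}^n$, with $z_i=1$
exactly when $i\in\mathcal O$. The conditions of \cite{lee2025} are the
following, where $a\in\{{\rm I},{\rm O}\}$ and all limits are as $p\to\infty$.

\begin{enumerate}[label=(H\arabic*)]
\item\label{h1} $\E X_{ik}^4\le C$ for all $i,k,p$, with a constant $C\ge1$.
\item\label{h2} $\|\m_a\|^2/p\to\mu_a^2$.
\item\label{h3} $\sum_{k=1}^p\V\{X_k^{(a)}\}/p\to\sigma_a^2$.
\item\label{h4} $\|\m_{\rm I}-\m_{\rm O}\|^2/p\to\delta^2$.
\item\label{h5} The entries of each vector, suitably reordered, are
$\rho$-mixing for functions dominated by quadratics.
\end{enumerate}

We use \ref{h5} only for the functions $u$ and $u^2$. That is, there is a
sequence $\rho(r)\to0$, with $\rho(0)=1$, such that after the reordering
\begin{equation}\label{eq:mix}
|\Cov(X_{ik}^s,X_{il}^s)|\le\rho(|k-l|)\sqrt{\V(X_{ik}^s)\,\V(X_{il}^s)},
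\qquad s=1,2.
\end{equation}
The reordering may depend on $p$ and on the population.

Call $\B$ a \emph{block matrix with levels} $(b_0,b_1,b_2)$ if
$[\B]_{i,j}=b_{z_i+z_j}$ whenever $i\ne j$. Its diagonal is unrestricted. The
first lemma is the geometric representation of \cite{hall2005} in matrix form.

\begin{lemma}\label{lem:gram}
Under \ref{h1}--\ref{h5}, $\G/p\pto\B_{\rm G}$ and $\D/\sqrt p\pto\B_{\rm D}$,
where $\B_{\rm G}$ and $\B_{\rm D}$ are nonrandom block matrices with respective
levels
\begin{align*}
(g_0,g_1,g_2)&=\Bigl(\mu_{\rm I}^2,\ \tfrac12(\mu_{\rm I}^2+\mu_{\rm O}^2-\delta^2),\ \mu_{\rm O}^2\Bigr),\\
(d_0,d_1,d_2)&=\Bigl(\sqrt2\,\sigma_{\rm I},\ \sqrt{\sigma_{\rm I}^2+\sigma_{\rm O}^2+\delta^2},\ \sqrt2\,\sigma_{\rm O}\Bigr).
\end{align*}
\end{lemma}

The second lemma is deterministic and evaluates $T$ at any block matrix.

\begin{lemma}\label{lem:cube}
Let $\B$ be a block matrix with levels $(b_0,b_1,b_2)$. Put $\alpha=b_0-b_1$,
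$\beta=b_1-b_2$ and
\[
\gamma=\sqrt{(n-\nout-1)\alpha^2+(\nout-1)\beta^2},
\]
with $\gamma=0$ if $\nout=0$. Then $T(\B)=\sqrt n\,\gamma\,\z$.
\end{lemma}

Write $\gamma_{\rm D}$ and $\gamma_{\rm G}$ for the values of $\gamma$ at
$\B_{\rm D}$ and $\B_{\rm G}$. They are formed from
\begin{align*}
\alpha_{\rm D}&=\sqrt2\,\sigma_{\rm I}-\sqrt{\sigma_{\rm I}^2+\sigma_{\rm O}^2+\delta^2},&
\beta_{\rm D}&=\sqrt{\sigma_{\rm I}^2+\sigma_{\rm O}^2+\delta^2}-\sqrt2\,\sigma_{\rm O},\\
\alpha_{\rm G}&=\tfrac12(\mu_{\rm I}^2-\mu_{\rm O}^2+\delta^2),&
\beta_{\rm G}&=\tfrac12(\mu_{\rm I}^2-\mu_{\rm O}^2-\delta^2),
\end{align*}
so they are exactly the constants of \cite{lee2025}. The two lemmas yield both
theorems of that paper.

\begin{theorem}[Lee and Jeon]\label{th:t}
Assume \ref{h1}--\ref{h5} and let $p\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $i\in\mathcal I$, then $t_i^{\rm(D)}/\sqrt p\pto0$ and
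$t_i^{\rm(G)}/p\pto0$.
\item If $i\in\mathcal O$, then $t_i^{\rm(D)}/\sqrt{pn}\pto\gamma_{\rm D}$ and
$t_i^{\rm(G)}/(p\sqrt n)\pto\gamma_{\rm G}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lee and Jeon]\label{th:margin}
Assume \ref{h1}--\ref{h5} and $\nout\ge1$. As $p\to\infty$,
\[
\frac{\min_{i\in\mathcal O}t_i^{\rm(D)}-\max_{i\in\mathcal I}t_i^{\rm(D)}}{\sqrt{pn}}\pto\gamma_{\rm D},
\qquad
\frac{\min_{i\in\mathcal O}t_i^{\rm(G)}-\max_{i\in\mathcal I}t_i^{\rm(G)}}{p\sqrt n}\pto\gamma_{\rm G}.
\]
\end{theorem}

\begin{corollary}\label{cor:margin}
Each gap in Theorem~\ref{th:margin} is positive with probability tending to one,
provided that its limit is positive.
\end{corollary}

The next two remarks clarify the scope of these statements. The proofs do not
use them.

\begin{remark}[Positivity of the Margin]\rm
If $\nout\ge2$, then $\gamma=0$ exactly when $b_0=b_1=b_2$. Hence
$\gamma_{\rm D}>0$ if $\sigma_{\rm I}^2\ne\sigma_{\rm O}^2$ or $\delta^2\ne0$,
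and $\gamma_{\rm G}>0$ if $\mu_{\rm I}^2\ne\mu_{\rm O}^2$ or $\delta^2\ne0$.
These are the conditions in Corollary~1 of \cite{lee2025}. If $\nout=1$, then
$\gamma=\sqrt{n-2}\,|\alpha|$, and those conditions should be replaced by
$\alpha\neq0$. For example, if $\x^{\rm(I)}=\mathbf 0$ and the single outlier is
$\mathcal N(\one,\mathbf I_p)$, then $\delta^2=1$, but $\G$ is diagonal and
$\bt^{\rm(G)}=\mathbf0$.
\end{remark}

\begin{remark}[Centering]\rm
\cite{lee2025} describe their data matrix as centered, while their constants are
those for independent rows. The argument also covers subtraction of the sample
mean. This leaves $\D$ unchanged and replaces $\G$ by $\mathbf P\G\mathbf P$,
where $\mathbf P=\mathbf I_n-\one\one^\top/n$. The scaled limit then has entries
$[\B_{\rm G}]_{i,j}-r_i-r_j+\bar r$, where $r_i$ is the mean of row $i$ of
$\B_{\rm G}$ and $\bar r$ is the mean of the $r_i$. By \eqref{eq:mean} below,
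$r_i$ depends only on the label of $i$, so the limit is again a block matrix.
Both $\alpha_{\rm G}$ and $\beta_{\rm G}$ are reduced by
\[
r_{\rm I}-r_{\rm O}
=\{(n-\nout)\alpha_{\rm G}+\nout\beta_{\rm G}+\sigma_{\rm I}^2-\sigma_{\rm O}^2\}/n.
\]
Both theorems therefore hold with $(\alpha_{\rm G},\beta_{\rm G})$ replaced by
$(\alpha',\alpha'-\delta^2)$, where
$\alpha'=(\nout\delta^2+\sigma_{\rm O}^2-\sigma_{\rm I}^2)/n$.
\end{remark}

\section{Conclusion}\label{sec:con}

The limits of DOD and DOG come from the concentration of the Gram matrix and the
identity $T(\B)=\sqrt n\,\gamma\,\z$. The identity uses no property of Euclidean
distances or dot products. The same proof therefore applies to any pairwise
measure whose scaled matrix converges in probability to a nonrandom block
matrix. Like the original theorems, it keeps $n$ fixed. Letting $n$ grow with
$p$ would call for quantitative versions of \eqref{eq:T} and
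Lemma~\ref{lem:gram}.

\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

We use the continuous mapping theorem in its elementary form: if random vectors
of fixed dimension satisfy $Y_p\pto y$ for a constant $y$, and $f$ is continuous
at $y$, then $f(Y_p)\pto f(y)$.

\subsection{Proof of Lemma \ref{lem:gram}}

By \ref{h1}, all second and fourth moments are at most $C$. Since
$\rho(r)\to0$, \eqref{eq:mix} gives
\begin{equation}\label{eq:sum}
\sum_{k,l=1}^p|\Cov(X_{ik}^s,X_{il}^s)|\le2Cp\sum_{r=0}^{p-1}\rho(r)=o(p^2),
\qquad s=1,2,
\end{equation}
and the left side does not depend on the order of the entries. It follows that
\[
\V([\G]_{i,j})=\sum_{k,l=1}^p\Cov(X_{ik}X_{jk},X_{il}X_{jl})=o(p^2).
\]
Indeed, for $i=j$ use \eqref{eq:sum} with $s=2$. For $i\ne j$ use $s=1$: by
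independence the summand equals
\[
\E(X_{jk}X_{jl})\,\Cov(X_{ik},X_{il})+\E(X_{ik})\,\E(X_{il})\,\Cov(X_{jk},X_{jl}),
\]
and the coefficient of each covariance is at most $C$ in absolute value.

Let $\sigma_i$ be $\sigma_{\rm I}$ or $\sigma_{\rm O}$ according to the label of
$i$. By \ref{h2}--\ref{h4} and the identity
$2\langle\m_{\rm I},\m_{\rm O}\rangle
=\|\m_{\rm I}\|^2+\|\m_{\rm O}\|^2-\|\m_{\rm I}-\m_{\rm O}\|^2$,
\begin{equation}\label{eq:mean}
\E[\G]_{i,j}/p\ \longrightarrow\ g_{z_i+z_j}+\sigma_i^2\,1_{\{i=j\}}
=:[\B_{\rm G}]_{i,j}.
\end{equation}
Chebyshev's inequality now gives $\G/p\pto\B_{\rm G}$. Finally, $\D$ has zero
diagonal, and for $i\neq j$ continuous mapping gives
\[
\frac{[\D]_{i,j}}{\sqrt p}
=\sqrt{\frac{[\G]_{i,i}+[\G]_{j,j}-2[\G]_{i,j}}{p}}
\pto\sqrt{\sigma_i^2+\sigma_j^2+\delta^2|z_i-z_j|}=d_{z_i+z_j}.
\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma \ref{lem:cube}}

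Compare rows $i$ and $j$ of $\B$ outside columns $i$ and $j$. If $z_i=z_j$, they
agree. Otherwise they differ by $\pm\alpha$ in the $n-\nout-1$ remaining
non-outlier columns and by $\pm\beta$ in the $\nout-1$ remaining outlier
columns. Hence $[\bDelta(\B)]_{i,j}=\gamma|z_i-z_j|$.

Row $i$ of $\bDelta(\B)$ is therefore $\gamma\z$ for a non-outlier and
$\gamma(\one-\z)$ for an outlier. These are opposite vertices of the cube
$[0,\gamma]^n$, at distance $\sqrt n\,\gamma$. More than half of the rows equal
$\gamma\z$, so $\gamma\z$ is the vector of column medians. Thus
$T_i(\B)=\sqrt n\,\gamma z_i$. \hfill$\blacksquare$

\subsection{Proof of Theorems \ref{th:t} and \ref{th:margin}}

By \eqref{eq:T}, the two lemmas and continuous mapping,
\[
\frac{\bt^{\rm(D)}}{\sqrt p}=T\Bigl(\frac{\D}{\sqrt p}\Bigr)\pto\sqrt n\,\gamma_{\rm D}\,\z,
\qquad
\frac{\bt^{\rm(G)}}{p}=T\Bigl(\frac{\G}{p}\Bigr)\pto\sqrt n\,\gamma_{\rm G}\,\z.
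\]
Reading off the coordinates gives Theorem~\ref{th:t}. Applying the continuous
function
$\mathbf v\mapsto(\min_{i\in\mathcal O}v_i-\max_{i\in\mathcal I}v_i)/\sqrt n$
gives Theorem~\ref{th:margin}, and with it Corollary~\ref{cor:margin}.
\hfill$\blacksquare$

\end{document}
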